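# Strong Convergence of a Generalized Iterative Method for Nonexpansive Semigroups without Left Regularity of the Means

Claude

*Autonomous unpublished manuscript*

**Abstract.** Piri and Vaezi proved strong convergence of a viscosity-type iteration for a nonexpansive semigroup in a Hilbert space, assuming that the averaging means satisfy $\|l_t^*\mu_n-\mu_n\|\to0$. For means on a lattice of functions, we show that it suffices for the step sizes, besides having a divergent sum, to satisfy $\alpha_n=o(2-\|l_t^*\mu_n-\mu_n\|)$ for each $t$. No amenability is needed. The result holds for every semigroup with a common fixed point in a uniformly convex, uniformly smooth Banach space. For left reversible semigroups it holds in every uniformly smooth space. Examples show that "$o$" cannot be replaced by "$O$", and that uniform convexity and left reversibility cannot both be omitted.

## 1. Introduction

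Let $C$ be a nonempty closed convex subset of a real Banach space $E$. A mapping $T:C\to C$ is nonexpansive if it is $1$-Lipschitz, and $\mathrm{Fix}(T)$ stands for its fixed point set. We consider only smooth spaces. Thus for each $x\in E$ there is exactly one $Jx\in E^*$ with $\langle x,Jx\rangle=\|x\|^2=\|Jx\|^2$. A mapping $F:E\to E$ is $\delta$-strongly accretive, where $\delta>0$, if $\langle Fx-Fy,J(x-y)\rangle\ge\delta\|x-y\|^2$ for all $x,y$.

Halpern [1] approximated fixed points in Hilbert space by
$$x_{n+1}=\alpha_nu+(1-\alpha_n)Tx_n,\qquad n\ge0.\tag{1.1}$$
Moudafi [2] replaced the anchor $u$ by a contraction, Yamada [3] introduced a descent step along a strongly monotone operator, and Marino and Xu [4] combined the two modifications for linear operators. The basic requirements on $\{\alpha_n\}\subset(0,1)$ are

$(C_1)$ $\alpha_n\to0$,

$(C_2)$ $\sum_n\alpha_n=\infty$.

For a single mapping one usually adds a condition $(C_3)$ on the variation of $\{\alpha_n\}$. Shimizu and Takahashi [5] avoided it by averaging along orbits.

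Let $\varphi=\{T_t:t\in S\}$ be a nonexpansive semigroup on a Hilbert space with $\mathrm{Fix}(\varphi)\neq\emptyset$, and let $T_{\mu_n}$ be its average with respect to a mean $\mu_n$ (see Section 2). Piri and Vaezi [6] studied the iteration
$$x_{n+1}=\alpha_n\gamma f(x_n)+(I-\alpha_nF)T_{\mu_n}x_n,\qquad n\ge0.\tag{1.2}$$
In their setting $f$ is an $\alpha$-contraction, and $F$ is $\delta$-strongly accretive and $\lambda$-strictly pseudocontractive. The constants satisfy $\delta,\lambda<1<\delta+\lambda$ and $0<\gamma\alpha<1-\sqrt{(1-\delta)/\lambda}$. They assumed $(C_1)$, $(C_2)$, and that the means are *left regular*:
$$d_n(t):=\|l_t^*\mu_n-\mu_n\|\longrightarrow0,\qquad\forall t\in S.\tag{1.3}$$
Their conclusion is that $\{x_n\}$ converges strongly to the solution $x^*\in\mathrm{Fix}(\varphi)$ of
$$\langle(F-\gamma f)x^*,J(x-x^*)\rangle\ge0,\qquad\forall x\in\mathrm{Fix}(\varphi).\tag{1.4}$$

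The closest Banach space result is due to Shioji and Takahashi [7]. They treated Halpern's iteration with regular means in uniformly convex spaces with a uniformly Gâteaux differentiable norm; see also Soori [8]. Lau, Miyake and Takahashi [9], Saeidi [10], and Piri and Kumam [11] worked on compact convex subsets of smooth spaces. Aleyner and Reich [12] used no means, but imposed asymptotic regularity on the semigroup itself. The results [6–11] all require (1.3), which forces the existence of a left invariant mean. They also require either uniform convexity or compactness.

In this paper we replace $(C_1)$ and (1.3) by the single condition

$(C_4)$ $\alpha_n=o\big(2-d_n(t)\big)$ as $n\to\infty$.

No uniformity in $t$ is demanded. Since $0\le d_n(t)\le2$, condition $(C_4)$ implies $(C_1)$, and the two are equivalent for left regular means. Condition $(C_4)$ follows from $(C_1)$ whenever $\limsup_nd_n(t)<2$, and it even allows $d_n(t)\to2$. When the means are not left regular, we ask that they be defined on a lattice of functions, such as all bounded or all bounded continuous functions.

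Let $E$ be uniformly smooth, $\mathrm{Fix}(\varphi)\ne\emptyset$, $F$ Lipschitz and $\delta$-strongly accretive, and $0\le\gamma\alpha<\delta$. Under $(C_2)$, we prove that (1.2) converges strongly to the solution of (1.4) in each of the following cases.

1. $E$ is uniformly convex, $S$ is arbitrary, and $(C_4)$ holds on a set of generators.
2. $S$ is left reversible (for instance, commutative or a group), and $(C_4)$ holds on $S$.
3. $S$ is arbitrary, the means are defined on all bounded functions, $(C_1)$ holds, and $\limsup_nd_n(t)<1$ for every $t$.

Case 1 contains the main theorem of [6] and applies to free semigroups. Cases 2 and 3 need neither uniform convexity nor compactness. To our knowledge they are new even for left regular means. Theorem 3.1 is stated more generally, for convex subsets of spaces with a uniformly Gâteaux differentiable norm. Examples 3.4 and 3.5 show that the order in $(C_4)$ and the bound $1$ in case 3 are sharp. We do not treat the asymptotically nonexpansive semigroups or the merely smooth norms allowed in some of [7–11].

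Several ingredients are borrowed. The threshold $2$ for the distance between a measure and its translate is familiar from the zero–two law of Ornstein and Sucheston [13]. Keeping the decrease of the norm in the basic recursion is an idea of Maingé [14] and Saejung [15]. The reduction of viscosity methods to Halpern's method is due to Suzuki [16]. The new steps are the use of Lemma 2.3 in place of approximate invariance, and a rescaling argument at the limit point that replaces uniform convexity.

## 2. Preliminaries

Throughout, the norm of $E$ is *uniformly Gâteaux differentiable*: for each $v\in E$, the limit $\lim_{\tau\to0}(\|a+\tau v\|-\|a\|)/\tau$ exists uniformly for $\|a\|=1$. Then $J$ is norm-to-weak$^*$ uniformly continuous on bounded sets, and
$$\|x+y\|^2\le\|x\|^2+2\langle y,J(x+y)\rangle,\qquad\forall x,y\in E;\tag{2.1}$$
see [17]. For $v\in E$ and $r,\tau>0$, put
$$\omega(v,r,\tau)=\sup_{\|a\|\ge r}\frac{\|a+\tau v\|+\|a-\tau v\|-2\|a\|}{\tau}.$$
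By homogeneity, $\omega(v,r,\tau)\to0$ as $\tau\downarrow0$. By definition,
$$\|a-\tau v\|\le2\|a\|-\|a+\tau v\|+\tau\,\omega(v,r,\tau)\qquad\text{if }\|a\|\ge r.\tag{2.2}$$

We also assume throughout that the intersections of $C$ with closed balls are weakly compact. This is automatic when $E$ is reflexive.

The space $E$ is *uniformly smooth* if $\rho_E(\sigma)=o(\sigma)$ as $\sigma\downarrow0$, where
$$\rho_E(\sigma)=\sup\left\{\tfrac12(\|x+y\|+\|x-y\|)-1:\|x\|=1,\ \|y\|\le\sigma\right\}.$$
Such a space is reflexive, has a uniformly Gâteaux differentiable norm, and has normal structure [17, 18].

Let $S$ be a semigroup. It is *left reversible* if $tS\cap t'S\ne\emptyset$ for all $t,t'\in S$. A *nonexpansive semigroup* on $C$ is a family $\varphi=\{T_t:t\in S\}$ of nonexpansive self-mappings with $T_{ts}=T_tT_s$. Its common fixed point set $\mathrm{Fix}(\varphi)$ is always assumed nonempty. A set $K\subset C$ is *invariant* if $T_tK\subset K$ for all $t$.

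Write $B(S)$ for the bounded real functions on $S$ with the supremum norm, and put $(l_th)(s)=h(ts)$. We call a subspace $X\subset B(S)$ *admissible* if it is stable under every $l_t$ and contains the constants and all functions $s\mapsto\langle T_sx,j\rangle$ with $x\in C$, $j\in E^*$. It is a *lattice* if it is closed under pointwise minima. A *mean* on $X$ is a functional $\mu\in X^*$ with $\|\mu\|=\mu(1)=1$; means are positive. The norm in (1.3) is that of $X^*$. Applying $l_t^*\mu-\mu$ to $2h-1$ gives
$$|\mu(l_th)-\mu(h)|\le\tfrac12\|l_t^*\mu-\mu\|\qquad\text{for }h\in X,\ 0\le h\le1.\tag{2.3}$$

**Lemma 2.1** (see [17, 19]). *Let $\mu$ be a mean on an admissible space. For each $x\in C$ there is a unique point $T_\mu x$ with $\langle T_\mu x,j\rangle=\mu_s\langle T_sx,j\rangle$ for all $j\in E^*$. It belongs to $\overline{\mathrm{co}}\{T_sx:s\in S\}$. The mapping $T_\mu$ is nonexpansive and fixes every point of $\mathrm{Fix}(\varphi)$.*

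**Lemma 2.2** (see [20]). *Suppose that $a_n\ge0$ and $a_{n+1}\le(1-b_n)a_n+b_nc_n$, where $b_n\in(0,1)$, $\sum b_n=\infty$ and $\limsup c_n\le0$. Then $a_n\to0$.*

The next lemma says that a nonnegative function with a small mean is small at both points of some pair $s,ts$.

**Lemma 2.3.** *Let $\mu$ be a mean on an admissible space $X$, let $t\in S$, and put $d=\|l_t^*\mu-\mu\|$. For $h\in X$ with $0\le h\le1$, let $m=\inf_{s\in S}(h(s)+h(ts))$. Then*

(i) *$m\le2\mu(h)+d/2$;*

(ii) *if $X$ is a lattice, $(2-d)m\le4\mu(h)$.*

*Proof.* We have $m\le\mu(h)+\mu(l_th)$, so (i) follows from (2.3). For (ii), suppose that $m>0$ and put $h'=\min\{h/m,1\}\in X$. Then $h'+l_th'\ge1$. Applying (i) to $h'$ gives
$$1\le2\mu(h')+\frac d2\le\frac{2\mu(h)}m+\frac d2.\qquad\square$$

We say that $\varphi$ has *property* (P) if every nonempty closed convex invariant subset of $C$ meets $\mathrm{Fix}(\varphi)$.

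**Lemma 2.4.** *Property* (P) *holds if $E$ is strictly convex. It also holds if $S$ is left reversible and $E$ is uniformly smooth.*

*Proof.* Let $K$ be nonempty, closed, convex and invariant, and let $p\in\mathrm{Fix}(\varphi)$. The points of $K$ nearest to $p$ form a nonempty, weakly compact, convex, invariant set. If $E$ is strictly convex, this set is a singleton. In the second case we apply Lim's theorem [21]: a left reversible semigroup of nonexpansive self-mappings of a nonempty weakly compact convex set with normal structure has a common fixed point. $\square$

The following lemma combines arguments of Bruck [22], Reich [23], and Takahashi and Ueda [24]. We give the proof because assertion (ii) is essential below.

**Lemma 2.5.** *Suppose that $\varphi$ has property* (P). *For each $u\in C$ there is a unique $Qu\in\mathrm{Fix}(\varphi)$ such that*
$$\langle u-Qu,J(p-Qu)\rangle\le0,\qquad\forall p\in\mathrm{Fix}(\varphi).\tag{2.4}$$
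*Moreover,*

(i) *$Q$ is nonexpansive, and $Q(Qu+\tau(u-Qu))=Qu$ for $0\le\tau\le1$;*

(ii) *$Q(K)\subset K$ for every closed convex invariant set $K\subset C$.*

*Proof.* Let $\mathcal M$ consist of the nonexpansive mappings $V:C\to C$ that map each closed convex invariant set into itself. Each $V\in\mathcal M$ fixes $\mathrm{Fix}(\varphi)$ pointwise. The set $\mathcal M$ is convex, is closed under composition, and contains every $T_t$. By Tychonoff's theorem and weak lower semicontinuity of the norm, it is compact for pointwise weak convergence.

Write $V\preceq W$ if $\|Vx-Vy\|\le\|Wx-Wy\|$ for all $x,y\in C$. The sets $\{V\in\mathcal M:V\preceq W\}$ are closed. Hence Zorn's lemma gives $R\in\mathcal M$ such that $V\in\mathcal M$ and $V\preceq R$ imply $R\preceq V$.

For $x\in C$, the set $\{VRx:V\in\mathcal M\}$ is weakly compact, convex and invariant. By (P), $p=VRx\in\mathrm{Fix}(\varphi)$ for some $V\in\mathcal M$. Since $VR\preceq R$,
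$$\|Rx-p\|=\|Rx-Rp\|\le\|VRx-VRp\|=0.$$
Thus $R(C)\subset\mathrm{Fix}(\varphi)$.

Fix $u\in C$. For $n\ge2$, let $z_n$ be the fixed point of the contraction $z\mapsto\frac1nu+(1-\frac1n)Rz$. It lies in every closed convex invariant set containing $u$. Pairing the equation for $z_n$ with $J(z_n-p)$ gives
$$\|z_n-p\|^2\le\langle u-p,J(z_n-p)\rangle,\qquad\forall p\in\mathrm{Fix}(\varphi).\tag{2.5}$$
So $\{z_n\}$ is bounded and $z_n-Rz_n\to0$.

Let $\mathcal U$ be a free ultrafilter on the positive integers, and put $\psi(y)=\lim_{\mathcal U}\|z_n-y\|^2$. This function is convex, continuous and coercive, so it attains its minimum on $C$. Since $\psi\circ R\le\psi$, it does so at some $q\in\mathrm{Fix}(\varphi)$. For $0<\tau\le1$, the inequality $\psi(q)\le\psi(q+\tau(u-q))$ and (2.1) yield
$$\lim_{\mathcal U}\langle u-q,J(z_n-q-\tau(u-q))\rangle\le0.$$
Let $\tau\downarrow0$, using the uniform continuity of $J$. Then (2.5) with $p=q$ shows that $z_n\to q$ in norm along $\mathcal U$. Passing to the limit in (2.5), we obtain (2.4) with $Qu=q$. Also, $q$ lies in every closed convex invariant set containing $u$, which gives (ii).

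If $q,q'\in\mathrm{Fix}(\varphi)$ satisfy (2.4) for $u,u'$ respectively, then adding the two inequalities gives $\|q-q'\|^2\le\langle u-u',J(q-q')\rangle$. This proves uniqueness and nonexpansiveness. The rest of (i) follows from uniqueness. $\square$

## 3. Strong Convergence Theorem

We work with a scheme that includes (1.2). Let $g:C\times C\to C$ satisfy, for some $k\in[0,1)$,
$$\|g(x,y)-g(x',y')\|\le k\max\{\|x-x'\|,\|y-y'\|\}.\tag{3.1}$$
Given $x_0\in C$, define
$$x_{n+1}=\alpha_ng(x_n,T_{\mu_n}x_n)+(1-\alpha_n)T_{\mu_n}x_n,\qquad n\ge0.\tag{3.2}$$

**Theorem 3.1.** *Let $E$ have a uniformly Gâteaux differentiable norm, and let $C$ be a closed convex subset whose intersections with closed balls are weakly compact. Let $\varphi=\{T_t:t\in S\}$ be a nonexpansive semigroup on $C$ with $\mathrm{Fix}(\varphi)\ne\emptyset$. Let $\{\mu_n\}$ be means on an admissible space $X$, where either $X$ is a lattice or $\{\mu_n\}$ is left regular. Let $\{\alpha_n\}\subset(0,1)$ satisfy $(C_2)$. Assume one of the following:*

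(a) *$E$ is uniformly convex, and $(C_4)$ holds for every $t$ in a set that generates $S$;*

(b) *$S$ is left reversible, $\varphi$ has property* (P)*, and $(C_4)$ holds for every $t\in S$.*

*Then, for every $g$ satisfying (3.1) and every $x_0\in C$, the sequence (3.2) converges strongly to the unique $x^*\in\mathrm{Fix}(\varphi)$ such that*
$$\langle x^*-g(x^*,x^*),J(x-x^*)\rangle\ge0,\qquad\forall x\in\mathrm{Fix}(\varphi).\tag{3.3}$$

*Proof.* *Step 1: the limit point.* Property (P) holds in both cases, by Lemma 2.4. Let $Q$ be given by Lemma 2.5. The solutions of (3.3) are exactly the fixed points of the contraction $x\mapsto Qg(x,x)$, so there is exactly one, $x^*$. After a translation we may assume that $x^*=0$. Put $u=g(0,0)$. Then $Q(\tau u)=0$ for $0\le\tau\le1$.

We shall use the following fact. If $\psi:C\to\mathbb R$ is continuous and convex, and $\psi\circ T_t\le\psi$ for all $t\in S$, then
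$$\psi(0)\le\psi(\tau u),\qquad0\le\tau\le1.\tag{3.4}$$
Indeed, the set $\{y\in C:\psi(y)\le\psi(\tau u)\}$ is closed, convex and invariant. By Lemma 2.5(ii), it contains $Q(\tau u)=0$.

*Step 2: an auxiliary sequence.* Define
$$w_0=x_0,\qquad v_n=T_{\mu_n}w_n,\qquad w_{n+1}=\alpha_nu+(1-\alpha_n)v_n.$$
By induction, $\|v_n\|\le\|w_n\|\le M:=\max\{1,\|u\|,\|x_0\|\}$. By (2.1),
$$\|w_{n+1}\|^2\le(1-\alpha_n)\|w_n\|^2+\alpha_nc_n,\tag{3.5}$$
where
$$c_n=2\langle u,Jw_{n+1}\rangle-\frac{1-\alpha_n}{\alpha_n}\big(\|w_n\|^2-\|v_n\|^2\big).$$

We claim that $\limsup c_n\le0$. Suppose instead that $c_n\ge\eta>0$ for all $n$ in an infinite set $N$. In Steps 2–5, the index $n$ runs through $N$. We have
$$\langle u,Jw_{n+1}\rangle\ge\frac\eta2,\qquad0\le\|w_n\|^2-\|v_n\|^2\le\frac{2M^2\alpha_n}{1-\alpha_n}.$$
Since $\alpha_n\to0$, we have $w_{n+1}-v_n\to0$. Hence $\langle u,Jv_n\rangle\ge\eta/4$ for large $n$, and $\|v_n\|$ stays away from zero. Put $e_n=Jv_n/\|v_n\|$ and $\beta=\eta/(4M)$. After shrinking $N$, there is $r>0$ such that
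$$\|v_n\|\to r,\qquad0\le\|w_n\|-\|v_n\|=O(\alpha_n),\qquad\langle u,e_n\rangle\ge\beta.\tag{3.6}$$

*Step 3: use of $(C_4)$.* Consider the functions
$$h_n(s)=\frac{\|w_n\|-\langle T_sw_n,e_n\rangle}{2\|w_n\|}.$$
They belong to $X$ and take values in $[0,1]$, and
$$\mu_n(h_n)=\frac{\|w_n\|-\|v_n\|}{2\|w_n\|}=O(\alpha_n).$$
Fix any $t$ for which $(C_4)$ holds. We apply Lemma 2.3(ii) if $X$ is a lattice, and Lemma 2.3(i) if the means are left regular. In either case there are $s_n\in S$ with $h_n(s_n)+h_n(ts_n)\to0$. The points $a_n=T_{s_n}w_n$, which depend on $t$, therefore satisfy
$$\|T_ta_n\|\le\|a_n\|\le\|w_n\|\to r,\qquad\langle a_n,e_n\rangle\to r,\qquad\langle T_ta_n,e_n\rangle\to r.\tag{3.7}$$
In particular, $\|a_n\|\to r$.

*Step 4: contradiction in case* (a). Let $t$ be one of the generators. By (3.7), both $\langle a_n+v_n,e_n\rangle$ and $\langle T_ta_n+v_n,e_n\rangle$ tend to $2r$. Uniform convexity gives $a_n-v_n\to0$ and $T_ta_n-v_n\to0$. Hence $T_tv_n-v_n\to0$.

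It follows that $\psi(y)=\limsup_{n\in N}\|v_n-y\|$ satisfies $\psi\circ T_t\le\psi$ for every generator $t$, and so for every $t\in S$. By (3.6), $\|v_n+\tau u\|\ge\|v_n\|+\tau\beta$. Thus (2.2) gives
$$\psi(\tau u)\le r-\tau\beta+\tau\,\omega(u,r/2,\tau)<r=\psi(0)$$
for small $\tau>0$. This contradicts (3.4).

*Step 5: contradiction in case* (b). Let $e$ be a weak$^*$ cluster point of $\{e_n\}_{n\in N}$. Then $\|e\|\le1$ and $\langle u,e\rangle\ge\beta$.

Let $z\in E$ and $\varepsilon>0$ be such that $\varepsilon z\in C$. Let $t\in S$, and take $a_n$ as in (3.7). For large $n$, nonexpansiveness and (2.2) give
$$\langle T_ta_n-T_t(\varepsilon z),e_n\rangle\le\|a_n-\varepsilon z\|\le2\|a_n\|-\langle a_n+\varepsilon z,e_n\rangle+\varepsilon\,\omega(z,r/2,\varepsilon).$$
Pass to the limit along a subnet on which $e_n\to e$ weak$^*$. By (3.7), the terms containing $a_n$ cancel, and we obtain
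$$\langle\varepsilon^{-1}T_t(\varepsilon z),e\rangle\ge\langle z,e\rangle-\omega(z,r/2,\varepsilon),\qquad\forall t\in S.\tag{3.8}$$
The point of (3.8) is that its right-hand side does not depend on $t$.

The set $D=\bigcup_{\varepsilon>0}\varepsilon^{-1}C$ is a convex cone containing $u$. Put
$$m=\sup\{\langle z,e\rangle:z\in D,\ \|z\|\le1\}\in(0,1],\qquad e'=e/m.$$
Then $\langle y,e'\rangle\le\|y\|$ for all $y\in D$, and $\langle u,e'\rangle\ge\beta$. We make three choices, in this order.

- Choose $\tau\in(0,1]$ with $\omega(u,1/2,\tau)\le\beta/2$, and put $\theta=\min\{1/2,\tau\beta/4\}$.
- Choose $z\in D$ with $\|z\|\le1$ and $\langle z,e'\rangle>1-\theta$.
- Choose $\varepsilon\in(0,1]$ so small that $\varepsilon z\in C$ and $\langle z,e'\rangle-\omega(z,r/2,\varepsilon)/m\ge1-\theta$.

For $t\in S$, let $b_t=\varepsilon^{-1}T_t(\varepsilon z)\in D$. By (3.8) and $T_t0=0$,
$$\tfrac12\le1-\theta\le\langle b_t,e'\rangle\le\|b_t\|\le1.$$
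Since $b_t+\tau u\in D$, inequality (2.2) yields
$$\begin{aligned}
\|b_t-\tau u\|&\le2\|b_t\|-\langle b_t+\tau u,e'\rangle+\frac{\tau\beta}2\\
&\le\|b_t\|+\theta-\frac{\tau\beta}2\le\|b_t\|-\frac{\tau\beta}4,\qquad\forall t\in S.
\end{aligned}\tag{3.9}$$

Now consider the asymptotic radius of the orbit of $\varepsilon z$:
$$\psi(y)=\inf_{t\in S}\ \sup_{s\in tS}\|T_s(\varepsilon z)-y\|,\qquad y\in C.$$
This function is $1$-Lipschitz. The sets $tS$ form a filter base, because $t''\in tS\cap t'S$ implies $t''S\subset tS\cap t'S$. So $\psi$ is an upper limit of convex functions, and is therefore convex. For all $t,t'\in S$,
$$\psi(T_ty)\le\sup_{s\in tt'S}\|T_s(\varepsilon z)-T_ty\|\le\sup_{s\in t'S}\|T_s(\varepsilon z)-y\|.$$
Hence $\psi\circ T_t\le\psi$. But multiplying (3.9) by $\varepsilon$ gives $\psi(\varepsilon\tau u)\le\psi(0)-\varepsilon\tau\beta/4$. This again contradicts (3.4).

*Step 6: conclusion.* The claim of Step 2 is proved, so (3.5) and Lemma 2.2 give $w_n\to0$. Since $\|T_{\mu_n}x_n\|\le\|x_n\|$, condition (3.1) implies
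$$\begin{aligned}
\|x_{n+1}-w_{n+1}\|&\le\alpha_nk\|x_n\|+(1-\alpha_n)\|x_n-w_n\|\\
&\le\big(1-(1-k)\alpha_n\big)\|x_n-w_n\|+\alpha_nk\|w_n\|.
\end{aligned}$$
By Lemma 2.2, $x_n-w_n\to0$. Thus $x_n\to0=x^*$. $\square$

Property (P) cannot be dispensed with in (b). If $g\equiv x_0$ and $x_0$ lies in a closed convex invariant set, then the whole sequence (3.2) stays in that set. In uniformly smooth spaces, however, (P) is automatic in (b).

**Corollary 3.2.** *Let $E$ be uniformly smooth, and let $C$, $\varphi$, $X$, $\{\mu_n\}$ and $\{\alpha_n\}$ satisfy the hypotheses of Theorem 3.1 that precede* (a) *and* (b)*. The conclusion of that theorem holds in each of the following cases:*

(i) *$E$ is uniformly convex, and $(C_4)$ holds on a generating set of $S$;*

(ii) *$S$ is left reversible, and $(C_4)$ holds on $S$;*

(iii) *$X=B(S)$, $(C_1)$ holds, and $\limsup_nd_n(t)<1$ for every $t\in S$.*

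*Proof.* Case (i) is (a). Case (ii) follows from (b) and Lemma 2.4. In case (iii), $(C_4)$ holds on $S$. Since $l_t1_{tS}=1$, inequality (2.3) gives $\mu_n(1_{tS})\ge1-d_n(t)/2>1/2$ for large $n$. So any two sets $tS$ and $t'S$ intersect, and (ii) applies. $\square$

**Corollary 3.3.** *In any of the cases of Corollary 3.2, let $C=E$. Let $F$ be $L$-Lipschitz and $\delta$-strongly accretive, let $f$ be $\alpha$-Lipschitz, and let $\gamma\ge0$ satisfy $\gamma\alpha<\delta$. Then the sequence (1.2) converges strongly to the unique solution $x^*\in\mathrm{Fix}(\varphi)$ of (1.4).*

*Proof.* Let $v=x-y\ne0$ and $w=Fx-Fy$. For $\tau>0$ we have $\|v+\tau w\|\ge(1+\tau\delta)\|v\|$, by pairing with $Jv$. Hence
$$\|v-\tau w\|\le2\big(1+\rho_E(\tau L)\big)\|v\|-\|v+\tau w\|\le\big(1-\tau\delta+2\rho_E(\tau L)\big)\|v\|.$$
Fix $\tau$ so small that $k=1-\tau(\delta-\gamma\alpha)+2\rho_E(\tau L)$ lies in $[0,1)$. Then
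$$g(x,y)=\tau\gamma f(x)+(I-\tau F)y$$
satisfies (3.1). The iteration (1.2) is (3.2) with step sizes $\alpha_n/\tau$, and (1.4) is (3.3). We apply Corollary 3.2, starting from an index beyond which $\alpha_n<\tau$. $\square$

Corollary 3.3 contains [6, Theorem 3.1]. Indeed, a $\lambda$-strictly pseudocontractive mapping is $(1+1/\lambda)$-Lipschitz, and $1-\sqrt{(1-\delta)/\lambda}<\delta$ for $\delta,\lambda\in(0,1)$.

The next two examples show that the hypotheses on the means are sharp. In both, $X=B(S)$, $F=I$, and $\gamma f$ is constant. We write $\delta_s$ for evaluation at $s$.

**Example 3.4** ($o$ cannot be replaced by $O$ in $(C_4)$). Let $E=\mathbb R$, let $S=\{1,-1\}$ under multiplication, and let $T_sx=sx$. Then $\mathrm{Fix}(\varphi)=\{0\}$. Take any $K>0$ and any $\{\alpha_n\}\subset(0,1)$ satisfying $(C_1)$, $(C_2)$ and $K\alpha_n\le1$. Put
$$\mu_n=\Big(1-\frac{K\alpha_n}2\Big)\delta_1+\frac{K\alpha_n}2\,\delta_{-1}.$$
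Then $d_n(1)=0$ and $2-d_n(-1)=2K\alpha_n$. With $\gamma f\equiv1$ and $x_0=1$, the iteration reads
$$x_{n+1}=\alpha_n+(1-\alpha_n)(1-K\alpha_n)x_n.$$
By induction, $x_n\ge1/(1+K)$ for all $n$. So convergence to the fixed point fails, although the ratio $\alpha_n/(2-d_n(-1))=1/(2K)$ can be made as small as we wish.

**Example 3.5** (the bound $1$ is sharp). Let $E$ be any uniformly smooth space that is not strictly convex. There are distinct unit vectors $v_1,v_2$ and a functional $e$ of norm one with $\langle v_1,e\rangle=\langle v_2,e\rangle=1$. Let $S=\{1,2\}$ with the product $ts=t$, and put $T_tx=\langle x,e\rangle v_t$. This is a nonexpansive semigroup with $\mathrm{Fix}(\varphi)=\{0\}$.

For $\mu_n=(\delta_1+\delta_2)/2$ we have $l_t^*\mu_n=\delta_t$, so $d_n(t)=1$ for all $n$ and $t$. Let $u=(v_1+v_2)/2$, $\gamma f\equiv u$ and $x_0=u$. Then $x_n=u\ne0$ for all $n$, whatever the step sizes.

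Thus "$<1$" cannot be relaxed to "$\le1$" in Corollary 3.2(iii). The example also shows that $(C_2)$ and $(C_4)$ do not suffice when both uniform convexity and left reversibility are dropped. We do not know whether strict convexity can replace uniform convexity in Theorem 3.1(a).

## 4. Some Applications

In this section $E$ is uniformly smooth, $F$, $f$ and $\gamma$ are as in Corollary 3.3, and $\{\alpha_n\}\subset(0,1)$ satisfies $(C_1)$ and $(C_2)$. In each statement the given mappings act on $E$, are nonexpansive, and have a common fixed point. We let $x^*$ be the solution of (1.4) over their common fixed point set, and consider
$$x_{n+1}=\alpha_n\gamma f(x_n)+(I-\alpha_nF)W_nx_n,\qquad x_0\in E.\tag{4.1}$$
The proofs use the identity $2-\|\nu-\nu'\|=2\|\nu\wedge\nu'\|$ for the total variation norm of probability measures.

**Corollary 4.1.** *Let $T_1T_2=T_2T_1$ and*
$$W_nx=\frac1{(n+1)^2}\sum_{i,j=0}^nT_1^iT_2^jx.$$
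*Then the sequence (4.1) converges strongly to $x^*$.*

*Proof.* Take $S=(\mathbb N\cup\{0\})^2$, and let $\mu_n$ be uniform on $\{0,\dots,n\}^2$. Then $d_n((i,j))\le2(i+j)/(n+1)$. Apply Corollary 3.3 in case (ii). $\square$

In uniformly convex spaces, commutativity can be dropped by averaging over words.

**Corollary 4.2.** *Let $E$ also be uniformly convex. Let $T_1,T_2$ be not necessarily commuting, and put*
$$W_nx=\frac1{n+1}\sum_{m=0}^n2^{-m}\sum_{i_1,\dots,i_m\in\{1,2\}}T_{i_1}\cdots T_{i_m}x,$$
*where the term with $m=0$ is $x$. Then the sequence (4.1) converges strongly to $x^*$.*

*Proof.* Let $S$ be the free monoid on two letters. Let $\mu_n$ give mass $2^{-m}/(n+1)$ to each word of length $m\le n$. For a letter $t$, the measure $\mu_n\wedge l_t^*\mu_n$ gives mass $2^{-m-1}/(n+1)$ to each word $tw$ with $w$ of length $m<n$, and vanishes elsewhere. Hence $2-d_n(t)=n/(n+1)$. For the empty word, $d_n=0$. Apply Corollary 3.3 in case (i). $\square$

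The free monoid is not left reversible. By the proof of Corollary 3.2, there is no left regular sequence of means on $B(S)$ in this case.

**Corollary 4.3.** *Let $\{T_t:t\ge0\}$ be a strongly continuous semigroup, and let $t_n,r_n>0$. The sequence (4.1) converges strongly to $x^*$ in each of the following cases:*

(i) *$W_nx=t_n^{-1}\int_0^{t_n}T_sx\,ds$, with $t_n\to\infty$;*

(ii) *$W_n$ is as in* (i)*, $E$ is uniformly convex, and $\liminf t_n>0$;*

(iii) *$W_nx=r_n\int_0^\infty\exp(-r_ns)T_sx\,ds$, with $\alpha_n\exp(tr_n)\to0$ for every $t>0$. This holds, in particular, when $\{r_n\}$ is bounded.*

*Proof.* Let $X$ be the lattice of bounded continuous functions on $[0,\infty)$. For the means in (i) and (ii), $d_n(t)\le2t/t_n$. In (i) this gives $(C_4)$ for all $t$. In (ii) it gives $(C_4)$ on an interval $[0,\theta]$ with $\theta>0$, which generates $[0,\infty)$. For the means in (iii), $2-d_n(t)\ge2\exp(-tr_n)$. Now apply Corollary 3.3. $\square$

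**Corollary 4.4.** *Let $q_{n,m}\ge0$ and $\sum_{m=0}^\infty q_{n,m}=1$, and put $W_nx=\sum_{m=0}^\infty q_{n,m}T^mx$. Suppose that*
$$\alpha_n=o\Big(\sum_{m=0}^\infty\min\{q_{n,m},q_{n,m+j}\}\Big)\tag{4.2}$$
*for every $j\ge1$. Then the sequence (4.1) converges strongly to $x^*$. If $E$ is uniformly convex, it suffices to assume (4.2) for $j=1$.*

*Proof.* Take $S=\mathbb N\cup\{0\}$ and $\mu_n=\sum_mq_{n,m}\delta_m$. The sum in (4.2) equals $1-d_n(j)/2$, and $d_n(0)=0$. Apply Corollary 3.3. $\square$

Every nonnegative strongly regular matrix with row sums one satisfies (4.2), since the sum then tends to $1$. So do the uniform averages over arbitrary sets $A_n\subset\{0,\dots,n\}$ with $\liminf|A_n|/n>1/2$, because $|A_n\cap(A_n-j)|\ge2|A_n|-(n+1+j)$. These averages need not be left regular.
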